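\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}[section]
\newcommand{\cost}{\mathfrak{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\bar\tau}
\newcommand{\dt}{\delta\tau}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Power-Law Trajectory Lengths and Lower Bounds\\
on the Cost of Generalised Hybrid Monte Carlo\\ for Free Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how cheaply Generalised Hybrid Monte Carlo (GHMC) can measure
quadratic operators in free field theory. For the energy in one dimension,
exponentially distributed trajectory lengths are known to cost
$\sqrt{6\xi}$ at large correlation length $\xi$. We show that, with exact
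integration and in infinite volume, the least cost over all distributions of
independent lengths and mixing angles is $(4/\pi^2+o(1))\ln^2\xi$. Standard HMC
attains it with a length density proportional to $\tau^{-2}$. With leapfrog
integration and Metropolis tests on $V\ge\xi$ sites, this choice costs
$O(V^{5/4}\ln^2\xi)$ operations. We then consider all exactly integrated
schedules whose Gaussian momentum refreshments are independent of the state and
the same at every site. They may depend on time, use auxiliary momenta, and
give arbitrary non-negative weights to the measurements. In long runs none of
them improves the constant $4/\pi^2$ by more than a factor of $16$. For every
mode-diagonal quadratic operator whose variance is spread evenly within each
octave of frequency, we find the least cost up to a universal factor, and show
that HMC attains it.
\end{abstract}

\section{Introduction}

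The efficiency of Hybrid Monte Carlo (HMC) \cite{dkpr}, and of its
generalisation GHMC with partial momentum refreshment \cite{horowitz,kp},
depends on when and how strongly the momenta are refreshed. Kennedy and
Pendleton \cite{kp} (see also \cite{kemp}) optimised these choices in free
field theory, for fixed and for exponentially distributed trajectory lengths.
Fixed lengths suffer from resonances \cite{mackenzie}. For exponential lengths
they found the dynamical critical exponent $z=1$ for the magnetic
susceptibility, and $z=\frac12$ for the energy in one dimension. The energy
receives contributions from all scales, whereas an exponential distribution has
only one. It is natural to ask how much can be gained by using many.

Later work has concentrated on relaxation and mixing times, which are set by
the slowest mode. The analogue of $z=1$ has been proved for random lengths
\cite{ags,mswW}, for Chebyshev schedules on Gaussian targets \cite{ww}, and for
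all non-resonant length distributions on smooth strongly log-concave targets
\cite{bourabee}. The theory of lifts \cite{el} shows that such a square root
acceleration is the best possible. These results do not determine the cost of
an operator whose variance is spread over many scales, because they do not say
how well different modes can be served at the same time. Ceriotti, Bussi and
Parrinello \cite{cbp} met this question when fitting coloured noise thermostats
numerically, and saw the efficiency fall slowly as the fitted range widened.

In this paper we show that different octaves of frequency compete for Molecular
Dynamics (MD) time. Let $\rho_k$ be the fraction of the variance of a
mode-diagonal quadratic operator carried by frequencies in
$[\omega_k,2\omega_k)$, where $\omega_k=2^k/\xi$. With exact integration, the
least MD time per independent measurement is of order
\begin{equation}
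  \Gamma\equiv\Bigl(\sum_{k\ge0}\sqrt{\rho_k/\omega_k}\Bigr)^2 .
  \label{eq:gamma}
\end{equation}
For independently drawn lengths and mixing angles this holds for every such
operator. For arbitrary state-independent and site-independent schedules, of
duration at least $\xi$, it holds whenever the variance is spread evenly within
octaves. For the energy in one dimension $\Gamma$ is of order $\ln^2\xi$, so the
exponent $\frac12$ can be lowered to zero. If each mode could be sampled in its
own natural time $1/\omega$ the cost would be of order $\ln\xi$; the second
logarithm is the price of the competition.

Section~\ref{sec:schedules} defines schedules and their costs.
Section~\ref{sec:iid} optimises over all distributions of independent lengths
and angles, and finds the exact leading constant for the energy.
Section~\ref{sec:metropolis} shows that the improvement survives leapfrog
integration and Metropolis tests, without assuming that the tests are
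uncorrelated. Section~\ref{sec:general} proves the lower bounds for arbitrary
schedules by continuing the evolution to complex frequency.
Section~\ref{sec:comparison} compares the costs of several operators, and
Section~\ref{sec:conclusions} lists what remains open. Two technical estimates
are proved in the Appendices.

\section{Generalised Hybrid Monte Carlo Schedules}
\label{sec:schedules}

\subsection{Free Fields and Quadratic Operators}

A real free field of mass $m=1/\xi<1$, on a periodic $d$ dimensional lattice of
$V$ sites, is a set of independent real oscillators $\phi_q$ with frequencies
\[
  \omega_q^2=m^2+4\sum_{\mu=1}^d\sin^2(q_\mu/2).
\]
In equilibrium the variables $x_q\equiv\omega_q\phi_q$ are standard Gaussians.
We consider operators $\Omega=\sum_qf_qx_q^2$. The \emph{spectral weight} $\rho$
of $\Omega$ is the probability measure which gives $\omega_q$ a mass
proportional to $f_q^2$. Statements about infinite volume refer to the limiting
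measure. We write
\[
  \omega_k\equiv2^km,\qquad B_k\equiv[\omega_k,2\omega_k),\qquad
  \rho_k\equiv\rho(B_k),\qquad L\equiv\ln\xi ,
\]
where the index $k\ge0$ always labels octaves.

\begin{example}\label{ex:energy}
For the energy $E=\frac12\sum_qx_q^2$ in one dimension and infinite volume,
$\rho$ is the distribution of $\omega_q$ with $q$ uniform on $[0,\pi]$. Since
$0\le d\omega_q/dq\le1$, its density is at least $1/\pi$ on $[m,2]$.
\end{example}

\subsection{Schedules and their Costs}

Give each site a vector $p\in\R^r$ of standard Gaussian momenta, whose first
component is conjugate to the field. A \emph{schedule} is a finite sequence of
steps $j=1,\dots,\ell$, each with three parts.
\begin{enumerate}
\item A refreshment $p\mapsto A_jp+(I-A_jA_j^T)^{1/2}\zeta_j$. Here $\zeta_j$ is
  fresh standard Gaussian noise, and the real matrix $A_j$ has norm at most one
  and is the same at every site.
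\item Exact MD evolution for a time $\tau_j\ge0$. This rotates $(x,p_1)$ through
  the angle $\omega\tau_j$ in a mode of frequency $\omega$.
\item A measurement of $\Omega$ with weight $w_j\ge0$, where $\sum_jw_j=1$.
\end{enumerate}
The parameters $A_j,\tau_j,w_j$ may be tuned to $m$ and $\Omega$, but may not
depend on the fields, momenta or noise. The run starts in equilibrium and has
duration $T=\sum_j\tau_j>0$.

Let $C_{ij}(\omega)$ be the covariance of $x$ at measurements $i$ and $j$. By
Wick's theorem the correlation coefficient of $x^2$ is $C_{ij}^2$. The variance
of the weighted mean of the measurements, divided by the variance of $\Omega$,
is therefore $\int d\rho/N$, where
\begin{equation}
  \frac1{N(\omega)}\equiv\sum_{i,j}w_iw_jC_{ij}(\omega)^2 .
  \label{eq:N}
\end{equation}
We define the cost to be the MD time per independent measurement,
\begin{equation}
  \cost(\omega)\equiv\frac T{N(\omega)},\qquad
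  \cost_\Omega\equiv\int\cost(\omega)\,d\rho(\omega).
  \label{eq:cost}
\end{equation}
Refreshments, measurements and the initial configuration are free. The last of
these is the reason that terms $\xi/T$ appear in our lower bounds.

\subsection{Special Cases}

Steps with $A_j=I$ allow measurements within a trajectory. Taking $r>1$ gives
coloured noise thermostats \cite{cbp} applied at discrete times.

GHMC has $r=1$ and $A_j=\cos\vartheta_j$, and HMC has $A_j=0$. We speak of
\emph{independent trajectories} when the $\tau_j$ are drawn from one
distribution, of mean $0<\tb<\infty$, the $\vartheta_j$ are drawn from another,
all draws are independent, and the weights are equal. In this case we use the
long-run cost of \cite{kp},
\[
  \cost(\omega)=\bigl(1+2A(\omega)\bigr)\tb ,
\]
where $A(\omega)$ is the sum over positive lags of the autocorrelation function
of $x^2$, and again $\cost_\Omega=\int\cost\,d\rho$.

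The two definitions are compatible. As $\ell\to\infty$ the expectation of
$\ell\tb\int d\rho/N$ increases to the long-run cost, while $T/\ell\tb\to1$
almost surely. By Fatou's lemma there are arbitrarily long deterministic
schedules whose cost (\ref{eq:cost}) is at most the long-run cost plus $o(1)$.

\section{Autocorrelations and Costs for Independent Trajectories}
\label{sec:iid}

\subsection{Arbitrary Length Distributions}

We first extend the single mode results of \cite{kp} to arbitrary
distributions. Put
\[
  c=\E\cos\vartheta,\quad \gamma=\E\sin^2\vartheta,\quad
  a+ib=\E e^{2i\omega\tau},\quad s=\E\sin^2\omega\tau=\tfrac12(1-a).
\]
Let $(\alpha_j,\beta_j)$ be the noise average of $(x,p)$ after $j$ trajectories,
each followed by a refreshment, starting from $(1,0)$. It obeys
\[
  \alpha'=\alpha\cos\omega\tau+\beta\sin\omega\tau,\qquad
  \beta'=(\beta\cos\omega\tau-\alpha\sin\omega\tau)\cos\vartheta .
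\]
The autocorrelation function of $x^2$ is $X_j=\E\alpha_j^2$. With
$P_j=\E\beta_j^2$ and $Q_j=2\E\alpha_j\beta_j$ we obtain
\begin{equation}
\begin{aligned}
  X_{j+1}&=X_j-s(X_j-P_j)+\tfrac12bQ_j,\\
  Q_{j+1}&=c\,[aQ_j-b(X_j-P_j)],\\
  P_{j+1}&=(1-\gamma)P_j^*,
\end{aligned}
\label{eq:recursion}
\end{equation}
where $P_j^*=X_j+P_j-X_{j+1}
=\E(\beta_j\cos\omega\tau-\alpha_j\sin\omega\tau)^2$.

If $s=0$ then $X_j=1$ for all $j$. If $s>0$ and $\gamma=0$ then $X_j+P_j=1$ and
$sP_j\le2X_{j+1}+2X_j$, so $X_j$ does not tend to zero. In both cases the cost
is infinite.

Suppose then that $s\gamma>0$, so that $|c|<1$. Since $X_j+P_j$ decreases by
$\gamma P_j^*$ at each step, $P_j^*$ and $P_j$ are summable. So are $X_j$ and
$Q_j$, because $sX_j\le2P_j^*+2P_j$ and $|Q_j|\le X_j+P_j$. Summing
(\ref{eq:recursion}) over $j\ge0$ and eliminating $\sum Q_j$ gives
\[
  \sum_jP_j=\frac{1-\gamma}\gamma,\qquad
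  \tilde s\sum_j(X_j-P_j)=1,\qquad
  \tilde s\equiv s+\frac{cb^2}{2(1-ca)} .
\]
As $1+2A=2\sum_jX_j-1$, we find
\begin{equation}
  \cost(\omega)=\tb\Bigl(\frac2\gamma+\frac2{\tilde s}-3\Bigr),
  \qquad\mbox{and for HMC}\qquad
  \cost(\omega)=\tb\Bigl(\frac2s-1\Bigr).
  \label{eq:single}
\end{equation}

From $|c|b^2\le|c|(1-a^2)\le(1-ca)(1+a\operatorname{sgn}c)$ we have
$0<\tilde s\le1$. Moreover $|b|\le2\omega\tb$ and
$1-ca\ge\frac12(1-c^2)\ge\frac12\gamma$. Hence
\begin{equation}
  \cost(\omega)\ge\frac\tb\gamma,\qquad
  \cost(\omega)\ge\tb\Bigl(\frac2{\tilde s}-1\Bigr)\ge\frac\tb{\tilde s},\qquad
  \tilde s\le s+\frac{4\omega^2\tb^2}\gamma .
  \label{eq:three}
\end{equation}

\begin{example}\label{ex:exp}
For HMC with exponential lengths, (\ref{eq:single}) gives
$\cost(\omega)=3\tb+1/(\omega^2\tb)$, in agreement with \cite{kp}. The least
cost is $2(3\int\omega^{-2}d\rho)^{1/2}$. For the energy in one dimension this is
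asymptotic to $\sqrt{6\xi}$.
\end{example}

\subsection{Quadratic Operators}

Let HMC use the length $\pi/(3\omega_k)$ with probability
$\lambda_k\propto\sqrt{\rho_k\omega_k}$. On $B_k$ we then have
$s\ge\frac34\lambda_k$. Summing over the octaves with $\rho_k>0$,
\[
  \cost_\Omega\le\frac{8\pi}9\Bigl(\sum_k\frac{\lambda_k}{\omega_k}\Bigr)
  \Bigl(\sum_k\frac{\rho_k}{\lambda_k}\Bigr)=\frac{8\pi}9\,\Gamma .
\]

Conversely, for any distributions with $\gamma>0$ and any $\omega\in B_k$,
(\ref{eq:three}) gives
\[
  \frac\tb{\cost(\omega)}\le\min(\gamma,\tilde s)
  \le\E\min(1,4\omega_k^2\tau^2)
  +\gamma\min\bigl(1,16\omega_k^2\tb^2/\gamma^2\bigr).
\]
For $t>0$, let $y$ be the number of the form $2^kmt$, $k\in\mathbb Z$, in
$(\frac12,1]$. Summing two geometric series shows that
$\sum_k\omega_k^{-1}\min(1,\omega_k^2t^2)\le t(2y+1/y)\le3t$. Therefore
\[
  \sum_k\frac1{\omega_k\inf_{B_k}\cost}\le6+12=18 .
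\]
The Cauchy--Schwarz inequality now gives
$\Gamma\le18\sum_k\rho_k\inf_{B_k}\cost\le18\,\cost_\Omega$. We have proved the
following.

\begin{theorem}\label{th:iid}
For every spectral weight $\rho$, exactly integrated GHMC with independent
trajectories has $\cost_\Omega\ge\Gamma/18$. HMC with a suitable length
distribution has $\cost_\Omega\le(8\pi/9)\Gamma$.
\end{theorem}

\subsection{The Energy in One Dimension}

For the energy we can find the constant. Consider HMC with the length density
\begin{equation}
  P_R(\tau)=\frac1{(1-m)\tau^2}\quad(1\le\tau\le\xi),
  \qquad\tb=\frac L{1-m}.
  \label{eq:powerlaw}
\end{equation}
This spends equal time on each octave of lengths, as does the universal restart
strategy of Luby, Sinclair and Zuckerman \cite{lsz}. We have
\[
  s(\omega)=\frac{\omega\,\mathcal I(\omega)}{1-m},\qquad
  \mathcal I(\omega)\equiv\int_\omega^{\omega\xi}\frac{\sin^2y}{y^2}\,dy
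  \ge\frac\pi2-\omega-\frac m\omega .
\]
If $\xi\ge8$ and $m\le\omega\le3$, the range of integration contains
$[\frac12,1]$ or $[3,4]$. Thus there is an absolute constant $c_0>0$ with
\begin{equation}
  \mathcal I(\omega)\ge c_0,\qquad s(\omega)\ge c_0\omega ,
  \label{eq:slinear}
\end{equation}
and $1/\mathcal I\le2/\pi+O(\omega+m/\omega)$. Since
$\int_0^\pi dq/\omega_q=L+O(1)$ and $\int_0^\pi m\,dq/\omega_q^2=O(1)$,
\[
  \cost_E\le\frac1\pi\int_0^\pi\frac{2L\,dq}{\omega_q\mathcal I(\omega_q)}
  \le\frac4{\pi^2}L^2+O(L).
\]

For the converse, take any distributions of lengths and angles. We may assume
that $\cost_E\le L^2$, and then $\tb\le\tb/\gamma\le L^2$ by (\ref{eq:three}).
The remaining inequalities in (\ref{eq:three}) give
\[
  \frac1{\cost(\omega)+\tb}\le\frac{s(\omega)}{2\tb}+2\omega^2L^2 .
\]
For every length distribution
$\int_0^\infty s(\omega)\omega^{-2}d\omega=\pi\tb/2$. Put $\omega_*=L^{-3}$, which
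lies in $(m,1)$ for large $\xi$. By the Cauchy--Schwarz inequality and
Example~\ref{ex:energy},
\[
  (L-3\ln L)^2\le\int_m^{\omega_*}\frac{d\omega}{\omega^2(\cost+\tb)}
  \int_m^{\omega_*}(\cost+\tb)\,d\omega
  \le\Bigl(\frac\pi4+\frac2L\Bigr)\Bigl(\pi\cost_E+\frac1L\Bigr).
\]
The two bounds agree to leading order.

\begin{theorem}\label{th:energy}
In one dimension and infinite volume, the infimum of $\cost_E$ over exactly
integrated GHMC with independent trajectories is
\[
  \frac4{\pi^2}\ln^2\xi+O(\ln\xi\,\ln\ln\xi)\qquad(\xi\to\infty).
\]
HMC with the density (\ref{eq:powerlaw}) attains it to this accuracy.
\end{theorem}

\section{Costs with Leapfrog Evolution and Metropolis Tests}
\label{sec:metropolis}

We now analyse the algorithm as it would be run. Take $d=1$, $V\ge\xi\ge8$, and
the leapfrog step $\dt=\frac14V^{-1/4}$. Draw the lengths from
(\ref{eq:powerlaw}) and round them up to multiples of $\dt$. Refresh the momenta
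completely, and end each trajectory with a Metropolis test. All implied
constants in this section are absolute.

\subsection{Reduction to the Proposal Chain}

Put $\varepsilon_q=\omega_q^2\dt^2/4\le1/(12\sqrt V)$ and
$y_q=x_q\sqrt{1-\varepsilon_q}$. A leapfrog trajectory of length $\tau$ rotates
$(y_q,p_q)$ exactly, through the angle $\tilde\omega_q\tau$, where
$\tilde\omega_q=(2/\dt)\arcsin(\omega_q\dt/2)\in[\omega_q,3]$
\cite{kp,ags}. For each $\tau$ the proposal $y\mapsto y'$ is thus reversible with
respect to the standard Gaussian measure. Below, $\E$ refers to this stationary
proposal chain, and a prime denotes evaluation at $y'$.

The target has variances $1-\varepsilon_q$. If $W(y)$ is its density relative to
the standard Gaussian, the acceptance probability is $\min(1,W'/W)$. The
Dirichlet form of HMC is therefore
\[
  \mathcal D(g)=\tfrac12\E\bigl[\min(W,W')(g-g')^2\bigr].
\]
Let $f=\sum_q(x_q^2-1)/\sqrt{2V}$ be the normalised energy. The variational
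formula for the asymptotic variance of a reversible chain \cite{kv} states that
\[
  1+2A_E=2\sup_g\bigl\{2\E[Wfg]-\mathcal D(g)\bigr\}-1 ,
\]
where $g$ may be taken bounded. Let $\mathcal P$ be the transition operator of
the proposal chain, and suppose that $u\in L^2$ solves $(1-\mathcal P)u=Wf$.
Then $\E[Wfg]=\frac12\E[(u-u')(g-g')]$. The Cauchy--Schwarz inequality, the bound
$1/\min(W,W')\le1/W+1/W'$, and reversibility give
\begin{equation}
  1+2A_E\le2\,\E\bigl[(u-u')^2/W\bigr].
  \label{eq:flow}
\end{equation}

\subsection{Hermite Expansion}

For a multi-index $\nu$, let $h_\nu$ be the product of the normalised Hermite
polynomials of degree $2\nu_q$ in $y_q$. It is an eigenfunction of $\mathcal P$
with eigenvalue $\mu_\nu=\E\prod_q\cos^{2\nu_q}\tilde\omega_q\tau$. Whenever
$\nu_q>0$ we have $1-\mu_\nu\ge s_q\equiv\E\sin^2\tilde\omega_q\tau$. Rounding
changes this expectation by at most $\tilde\omega_q\dt$. By (\ref{eq:slinear}),
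$s_q\ge\frac12c_0\omega_q$ once $V$ exceeds an absolute constant $V_0$.

The relative density of a centred Gaussian with variances $1+d_q$ has the
coefficient
\[
  \prod_q\frac{(2\nu_q-1)!!}{\sqrt{(2\nu_q)!}}\;d_q^{\nu_q}
\]
along $h_\nu$, and each numerical factor is at most one. The function $Wf$ is
$\sqrt2$ times the derivative of this density at $z=0$ when
$1+d_q=(1-\varepsilon_q)(1+z/\sqrt V)$. For complex $|z|\le\frac1{12}$ we have
$|d_q|\le1/(6\sqrt V)$. Cauchy's estimate therefore gives
\[
  Wf=\sum_{\nu\ne0}b_\nu h_\nu,\qquad b_\nu^2\le288\,(36V)^{-|\nu|}.
\]
We may thus take $u=\sum_{j\ge1}u_j$, with
$u_j=\sum_{|\nu|=j}b_\nu h_\nu/(1-\mu_\nu)$.

For fixed $\tau$, $u_j-u_j'$ is a polynomial of degree at most $2j$ in Gaussian
variables. By hypercontractivity \cite[Chapter~5]{janson} its $L^4$ norm is at
most $3^j$ times its $L^2$ norm. Hence, still for fixed $\tau$,
\[
  \|u-u'\|_4^2\le\Bigl(\sum_{j\ge1}3^j\|u_j-u_j'\|_2\Bigr)^2
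  \le\sum_{j\ge1}18^j\|u_j-u_j'\|_2^2 .
\]
Furthermore
\[
  \E W^{-2}=\prod_q(1-\varepsilon_q)^{3/2}(1-3\varepsilon_q)^{-1/2}
  =\exp O\Bigl(\sum_q\varepsilon_q^2\Bigr)=O(1).
\]
We apply the Cauchy--Schwarz inequality to (\ref{eq:flow}) at fixed $\tau$, and
then average over $\tau$, to obtain
\[
  1+2A_E\le O(1)\sum_{\nu\ne0}\frac{18^{|\nu|}b_\nu^2}{1-\mu_\nu}
  \le O(1)\sum_q\frac1{s_q}\sum_{\nu:\,\nu_q>0}(2V)^{-|\nu|}.
\]
The inner sum is $(2V)^{-1}(1-1/2V)^{-V}\le1/V$, and
$V^{-1}\sum_q\omega_q^{-1}=O(L+\xi/V)=O(L)$. The mean trajectory length is also
$O(L)$, so we have the following result.

\begin{theorem}\label{th:metropolis}
In one dimension, for $\xi\ge8$ and $V\ge\max(\xi,V_0)$, the Metropolis-corrected
leapfrog HMC algorithm described above has $1+2A_E=O(\ln\xi)$ in equilibrium.
Its operation count per independent measurement of the energy is
\[
  (1+2A_E)\,V\tb/\dt=O(V^{5/4}\ln^2\xi).
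\]
\end{theorem}

\section{Lower Bounds for Arbitrary Schedules}
\label{sec:general}

We return to exact integration. The lower bounds of Section~\ref{sec:iid} came
from a closed formula for $\cost(\omega)$, and there is none for a general
schedule. Such a schedule may, for instance, store its noise and retrace an
excursion exactly. Its endpoints then carry no record of the measurements made
on the way.

\subsection{Evolution Operators at Complex Frequency}

Each refreshment is the top row of the orthogonal transformation
\[
  \begin{pmatrix}A_j&(I-A_jA_j^T)^{1/2}\\-(I-A_j^TA_j)^{1/2}&A_j^T\end{pmatrix}
\]
of $(p,\zeta_j)$. Collect $x$, $p$ and all the noise for one mode into a standard
Gaussian vector in $\R^{1+n}$, with $x$ along $e_0$. In a frame which moves with
these transformations, step $j$ is
\[
  U_j(\omega)=\exp(\omega\tau_jJ_j),\qquad J_j=e_0v_j^T-v_je_0^T ,
\]
where the unit vector $v_j\perp e_0$ does not depend on $\omega$. For a block of
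steps $\mathcal B=(i,j]$ put $U_{\mathcal B}=U_j\cdots U_{i+1}$, and let
$|\mathcal B|$ be its duration. Then $C_{ij}=e_0^TU_{\mathcal B}e_0$.

These are entire functions of $\omega$. The matrix $U_j(z)$ is normal, with
eigenvalues $e^{iz\tau_j}$, $e^{-iz\tau_j}$ and otherwise $1$, and its determinant
is one. The function $h_{\mathcal B}(z)\equiv\ln\|U_{\mathcal B}(z)\|$ is
continuous and subharmonic, and it satisfies
\begin{equation}
  0\le h_{\mathcal B}(z)\le|\mathcal B|\,|\Im z|,\qquad
  \ln|C_{ij}(z)|\le h_{\mathcal B}(z).
  \label{eq:h}
\end{equation}
It is subadditive when adjacent blocks are joined.

On the imaginary axis the last inequality can almost be reversed. Conjugation
by the unitary matrix $\operatorname{diag}(1,i,\dots,i)$ turns $iJ_j$ into the
boost generator $e_0v_j^T+v_je_0^T$. So $U_{\mathcal B}(iy)$ becomes a product of
Lorentz boosts; this is the hyperbolic development of a path used by Hambly and
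Lyons \cite{hl}. Such a product is a spatial rotation times one boost, of
rapidity $\chi\ge0$ say. Its norm is $e^\chi$ and its $00$ entry is $\cosh\chi$.
Thus
\begin{equation}
  h_{\mathcal B}(iy)\le\ln C_{ij}(iy)+\ln2\qquad(y\in\R).
  \label{eq:boost}
\end{equation}

\subsection{Effective Duration}

Define the \emph{effective duration} of $\mathcal B$ at frequency $R$ to be
\[
  t_{\mathcal B}(R)\equiv\frac2{\pi R}\int_0^\pi
  h_{\mathcal B}(Re^{i\theta})\sin\theta\,d\theta .
\]
This is the mean used by Ahlfors \cite{ahlfors} for the Phragm\'en--Lindel\"of
principle. It is subadditive in $\mathcal B$, and by (\ref{eq:h}) it lies in
$[0,|\mathcal B|]$.

Let $D_R=\{|z|<R,\ \Im z>0\}$, and let $H$ be the harmonic function in $D_R$ with
boundary values $h_{\mathcal B}$. Then $g\equiv H-h_{\mathcal B}$ is non-negative
and superharmonic. As $H$ vanishes on the diameter, it has an expansion
$\sum_{l\ge1}H_lr^l\sin l\theta$. Only $l=1$ contributes to the mean, so
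\begin{equation}
  t_{\mathcal B}(R)-t_{\mathcal B}(r)
  =\frac2{\pi r}\int_0^\pi g(re^{i\theta})\sin\theta\,d\theta\ge0
  \qquad(0<r<R).
  \label{eq:monotone}
\end{equation}

We claim that a block which decorrelates an octave loses effective duration
across that octave. There are absolute constants $\epsilon\in(0,1)$ and $c_1>0$
such that
\begin{equation}
  \frac1r\int_r^{2r}C_{ij}(\omega)^2d\omega\le\epsilon
  \quad\Longrightarrow\quad
  t_{\mathcal B}(2r)-t_{\mathcal B}(r)\ge\frac{c_1}r .
  \label{eq:loss}
\end{equation}

To prove this, rescale time so that $r=1$, and take $R=2$. Let $\mu_y$ be the
harmonic measure of $D_2$ seen from $iy$, where $\frac12\le y\le\frac32$. By
continuity and positivity, $\mu_y([1,2])\ge c_2$ for an absolute constant
$c_2>0$. On $[1,2]$ the density of $\mu_y$ is bounded by the Poisson kernel of the
half plane, and hence by one.

By Markov's inequality the subset of $[1,2]$ where $C_{ij}^2>2\epsilon/c_2$ has
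length at most $c_2/2$. The rest of $[1,2]$ therefore has $\mu_y$-measure at least
$c_2/2$. On that set $h_{\mathcal B}=0$, and on the whole boundary
$\ln|C_{ij}|\le h_{\mathcal B}$. Since $\ln|C_{ij}|$ is subharmonic, for
$\epsilon<c_2/2$ we get
\[
  \ln C_{ij}(iy)\le\int_{\partial D_2}\ln|C_{ij}|\,d\mu_y
  \le H(iy)-\frac{c_2}4\ln\frac{c_2}{2\epsilon}.
\]
Fix $\epsilon$ so small that the subtracted term is at least $1+\ln2$. Then
(\ref{eq:boost}) shows that $g\ge1$ on the segment $\Sigma=i[\frac12,\frac32]$.

By the minimum principle $g\ge\psi$, where $\psi$ is harmonic in
$D_2\setminus\Sigma$, equal to one on $\Sigma$, and zero on $\partial D_2$. The
function $\psi$ is positive in $D_2$ and does not depend on the schedule.
Equation (\ref{eq:monotone}) now gives (\ref{eq:loss}), with
$c_1=\frac2\pi\int_0^\pi\psi(e^{i\theta})\sin\theta\,d\theta$.

\subsection{Sum over Octaves}

Let $\cost_k$ be the mean of $\cost(\omega)$ over $B_k$ with respect to
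$d\omega$, and put $N_k=T/\cost_k$. We shall cut the run into about $N_k$ blocks,
many of which decorrelate $B_k$, in such a way that the losses in different
octaves can be added.

Draw an infinite sequence of independent measurement indices with probabilities
$w_j$. Let $\Pi_k$ be the partition of the run obtained by cutting at the first
$n_k=\lfloor\epsilon N_k\rfloor$ of them. Call a pair of draws \emph{bad} if the
mean of $C_{ij}^2$ over $B_k$ exceeds $\epsilon$; equal indices are always bad.
By (\ref{eq:N}) and Markov's inequality a pair is bad with probability at most
$1/(\epsilon N_k)$. If $n_k\ge1$, the expected number of bad pairs is therefore at
most
\[
  \frac{n_k(n_k-1)}{2\epsilon N_k}\le\frac{n_k-1}2 .
\]
The sorted draws form $n_k-1$ consecutive pairs, and each of these which is not
bad bounds a block satisfying the hypothesis of (\ref{eq:loss}). Write
$t(\Pi,R)=\sum_{\mathcal B\in\Pi}t_{\mathcal B}(R)$. Using (\ref{eq:monotone}) for
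the other blocks, we obtain
\begin{equation}
  \E\bigl[t(\Pi_k,2\omega_k)-t(\Pi_k,\omega_k)\bigr]
  \ge\frac{c_1(\epsilon N_k-2)}{2\omega_k}.
  \label{eq:increment}
\end{equation}
This also holds if $n_k=0$, when the right side is negative.

Call $k$ a \emph{record} if $N_k\ge N_j$ for all $0\le j<k$. If $k<k'$ are
records, then $\Pi_{k'}$ refines $\Pi_k$ and $\omega_{k'}\ge2\omega_k$.
Subadditivity and (\ref{eq:monotone}) give
\[
  t(\Pi_k,2\omega_k)\le t(\Pi_{k'},\omega_{k'}).
\]
For records, the differences in (\ref{eq:increment}) are thus the lengths of
non-overlapping subintervals of $[0,T]$. As $\sum_k1/\omega_k=2\xi$,
\[
  \sum_{\rm records}\frac{N_k}{\omega_k}
  \le\frac1\epsilon\Bigl(\frac{2T}{c_1}+4\xi\Bigr).
\]
Every other $N_k$ is smaller than the preceding record value, so including the
remaining octaves at most doubles the sum.

To apply this to an operator, let $\underline\rho_k$ be the largest number such
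that $d\rho\ge\underline\rho_k\,d\omega/\omega_k$ on $B_k$. Then
$\cost_\Omega\ge\sum_k\underline\rho_k\cost_k$, and the Cauchy--Schwarz inequality
gives the second part of our main result.

\begin{theorem}\label{th:octaves}
There is an absolute constant $K$ such that every schedule of
Section~\ref{sec:schedules} satisfies
\[
  \sum_{k\ge0}\frac1{\omega_k\cost_k}\le K\Bigl(1+\frac\xi T\Bigr),
  \qquad
  \cost_\Omega\ge\frac1{K(1+\xi/T)}
  \Bigl(\sum_{k\ge0}\sqrt{\underline\rho_k/\omega_k}\Bigr)^2 .
\]
In particular, if $T\ge\xi$ and the variance is spread evenly in the sense that
$\underline\rho_k\ge\lambda\rho_k$ for all $k$, then
$\cost_\Omega\ge\lambda\Gamma/(2K)$.
\end{theorem}

Together with Theorem~\ref{th:iid}, this shows that for such operators HMC with
independent lengths is optimal among all these schedules, up to a factor which
depends only on $\lambda$.

\subsection{An Explicit Constant}

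The constant $K$ produced by this argument is very large. For the energy a
different argument gives a useful one. Multiply $x$ by the phase
$e^{i\kappa w_j}$ at each measurement, so that the whole run becomes
\[
  U(\omega,\kappa)\equiv M_\ell U_\ell(\omega)\cdots M_1U_1(\omega),\qquad
  M_j=\exp(i\kappa w_je_0e_0^T).
\]
Let $Z$ be the $n\times n$ block of this matrix on $e_0^\perp$. For real
arguments $Z$ is a contraction, so $S(\omega,\kappa)\equiv\Re\tr(I-Z)\ge0$. In
Appendix~\ref{app:sumrule} we prove the sum rule
\begin{equation}
  \int_0^\infty S(\omega,\alpha\omega)\,\frac{d\omega}{\omega^2}\le\pi T
  \qquad\mbox{for every }\alpha\in\R .
  \label{eq:sumrule}
\end{equation}

Now average $\alpha$ over the Cauchy distribution of width $\alpha_0$, and put
$\eta=\alpha_0\omega$. The entries of $U$ are linear combinations of
$e^{i\kappa t}$ with $t\ge0$, whose averages are $e^{-\eta t}$. The average of $U$
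is therefore the real contraction $\bar U=U(\omega,i\eta)$, in which each
measurement absorbs part of $x$. Nearly independent measurements absorb nearly
independently, and in Appendix~\ref{app:absorb} we show that
\begin{equation}
  \tr(I-\bar U^T\bar U)\ge2\eta-\frac{2\eta^2}{N(\omega)} .
  \label{eq:absorb}
\end{equation}

For any unit vector $e$ we have $1-e^T\bar Ue\ge\frac12(1-|\bar Ue|^2)$. We sum
this over an orthonormal basis of $e_0^\perp$. The omitted vector $e_0$
contributes at most one to the trace in (\ref{eq:absorb}), so the average of $S$
is at least $\eta-\eta^2/N-\frac12$. Restricting (\ref{eq:sumrule}) to a bounded
measurable set $F\subset[m,\infty)$ gives
\[
  \alpha_0\int_F\frac{d\omega}\omega-\frac{\alpha_0^2}T\int_F\cost\,d\omega
  \le\pi T+\frac\xi2 .
\]
It remains to maximise over $\alpha_0$. For the energy we take $F=[m,1]$ and use
Example~\ref{ex:energy}.

\begin{theorem}\label{th:explicit}
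For every schedule of Section~\ref{sec:schedules}, and every bounded measurable
set $F\subset[m,\infty)$,
\[
  \int_F\cost(\omega)\,d\omega\ge\frac1{4\pi+2\xi/T}
  \Bigl(\int_F\frac{d\omega}\omega\Bigr)^2 .
\]
In one dimension and infinite volume,
\[
  \cost_E\ge\frac{\ln^2\xi}{4\pi^2+2\pi\xi/T}.
\]
\end{theorem}

\section{Comparison of Costs}
\label{sec:comparison}

In infinite volume and fixed dimension $d$, the density of modes is comparable
to $\omega^{d-1}$ on $[2m,1]$, and the fraction of modes below $2m$ is of order
$m^d$. For the energy, $\rho$ is the distribution of modes itself. For the sum
of $\phi^2$ over sites there is a further weight $\omega^{-4}$.

For octaves below frequency one, $\rho_k$ is therefore of order $\omega_k^d$ for
the energy, and of order $1/L$ for $\sum\phi^2$ in four dimensions. The octaves
contained in $[2m,1]$ have $\underline\rho_k$ comparable to $\rho_k$, and for
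large $\xi$ they supply a fixed fraction of the sum in (\ref{eq:gamma}).
Example~\ref{ex:exp} and Theorems~\ref{th:iid} and~\ref{th:octaves} give the
following orders of growth for exact integration.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Operator & Best exponential HMC & Best schedule with $T\ge\xi$\\
\hline
$E$, $d=1$ & $\sqrt\xi$ & $\ln^2\xi$\\
$E$, $d=2$ & $\sqrt{\ln\xi}$ & $1$\\
$\sum\phi^2$, $d=4$ & $\xi/\sqrt{\ln\xi}$ & $\xi/\ln\xi$\\
\hline
\end{tabular}
\end{center}

Each entry in the last column is a lower bound for all schedules, and is
attained by HMC with independent lengths. In the first row,
Theorems~\ref{th:energy} and~\ref{th:explicit} place the best asymptotic
coefficient for long runs between $1/(4\pi^2)$ and $4/\pi^2$. For the magnetic
susceptibility $\rho$ is concentrated at $m$, so $\Gamma=\xi$, and
Theorem~\ref{th:iid} recovers $z=1$ for independent trajectories.

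\section{Conclusions}
\label{sec:conclusions}

The exponent $z=\frac12$ for the energy comes from the choice of exponential
trajectory lengths. A power law reduces the cost to $\ln^2\xi$, with or without
Metropolis tests, and needs no other change to HMC. For exact integration this
is the limit. Time dependence, auxiliary momenta and weighted measurements can
together gain only a bounded factor, because effective duration spent on one
octave is not available to the others.

We have not found the best constant over all schedules. Our lower bounds assume
exact integration, and do not cover rules which depend on the state, such as
Metropolis tests or adaptive stopping. Nor do they cover Fourier acceleration,
control variates, or negative weights. For a spectral weight concentrated on a
few frequencies in each octave, we have determined the cost only for
independent trajectories. Whether power-law lengths give a similar gain in
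interacting theories, where the modes exchange energy, remains open.

\appendix

\section{Proof of the Sum Rule}
\label{app:sumrule}

We prove (\ref{eq:sumrule}) by the method used for the Bode--Fano bounds of
network theory \cite{fano}. The function $S$ is even in $\kappa$, by complex
conjugation, and even in $\omega$, by reflection of $e_0$. We may therefore take
$\alpha\ge0$. Write $Z(z)=Z(z,\alpha z)$.

For $\Im z\ge0$ each $M_j$ is a contraction, and every exterior power of $U_j(z)$
has norm at most $e^{\tau_j\Im z}$. Every minor of $Z(z)$ is thus bounded by
$e^{T\Im z}$. The derivative of $U(z,\alpha z)$ at zero is
$\sum_j\tau_jJ_j+i\alpha e_0e_0^T$, whose block on $e_0^\perp$ vanishes. Hence
$Z(z)=I+O(z^2)$.

For $0<\theta<2\pi$ put
\[
  \Phi_\theta(z)=\det\frac{Z(z)-e^{i\theta}I}{1-e^{i\theta}}=1+O(z^2).
\]
This is a linear combination of principal minors of $Z$, so
$e^{iTz}\Phi_\theta(z)$ is bounded in the upper half plane. The logarithm of the
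modulus of a bounded analytic function is at most the Poisson integral of its
boundary values, and so
\[
  \frac{\ln|\Phi_\theta(iy)|}y-T\le\frac1\pi\int_\R
  \frac{\ln|\Phi_\theta(\omega)|}{\omega^2+y^2}\,d\omega .
\]
For real $\omega$,
\begin{equation}
  \ln^+|\Phi_\theta(\omega)|\le\frac{n\|I-Z(\omega)\|}{|1-e^{i\theta}|}
  \le{\rm const}\times\frac{\min(\omega^2,1)}{|1-e^{i\theta}|}.
  \label{eq:dominate}
\end{equation}
We may therefore let $y\downarrow0$, using monotone convergence for the positive
and negative parts, to obtain
\begin{equation}
  -\int_\R\ln|\Phi_\theta(\omega)|\,\frac{d\omega}{\omega^2}\le\pi T .
  \label{eq:jensen}
\end{equation}

For $|\lambda|\le1$ the Fourier series of the logarithm gives
\[
  \int_0^{2\pi}\ln|\lambda-e^{i\theta}|\,(1-\cos\theta)\,\frac{d\theta}{2\pi}
  =\tfrac12\Re\lambda .
\]
We apply this to the eigenvalues of $Z(\omega)$ and to $\lambda=1$. It shows that
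the average of $-\ln|\Phi_\theta(\omega)|$ with the probability density
$(1-\cos\theta)/2\pi$ is $\frac12S(\omega,\alpha\omega)$. By (\ref{eq:dominate}) we
may average (\ref{eq:jensen}) under the integral sign. As
$S(\omega,\alpha\omega)$ is even in $\omega$, this proves (\ref{eq:sumrule}).

\section{Absorption by Measurements}
\label{app:absorb}

We prove (\ref{eq:absorb}). Fix a real $\omega$ and put
$u_j=(U_j\cdots U_1)^Te_0$, so that $u_i\cdot u_j=C_{ij}$. Divide $[0,1]$ into
consecutive intervals of lengths $w_j$, and let $u(t)=u_j$ on the $j$th. Then
$\bar U=U_\ell\cdots U_1\Psi(1)$, where
\[
  \Psi'=-\eta\,uu^T\Psi,\qquad\Psi(0)=I .
\]
With $y(t)=\Psi(t)^Tu(t)$ we have $(\tr\Psi^T\Psi)'=-2\eta|y|^2$, and therefore
\[
  \tr(I-\bar U^T\bar U)=2\eta\|y\|^2 ,
\]
where the norm is that of $L^2([0,1];\R^{1+n})$.

Integrating the equation for $\Psi$ gives $(1+\eta R)y=u$. Here $R$ acts on each
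component, and is the operator on $L^2[0,1]$ with kernel $u(t)\cdot u(t')$ for
$t'<t$ and zero otherwise. The operator $G=R+R^*$ is positive semidefinite with
trace one. By (\ref{eq:N}), $\tr R^*R=1/(2N)$.

Since $G\ge0$, the operator $Y=(1+\eta R)^{-1}=1-\eta RY$ is a contraction. Both
$R$ and $RY$ are Hilbert--Schmidt operators with kernels supported in $t'<t$, so
$\tr(R\cdot RY)=0$. It follows that
\[
  \langle u,y\rangle=\tr GY=1-\eta\tr(R^*RY)\ge1-\frac\eta{2N}.
\]
Finally $\|u\|=1$, so $\|y\|^2\ge2\langle u,y\rangle-1\ge1-\eta/N$. This proves
(\ref{eq:absorb}).

\end{document}
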